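# Degree normalization and the power of spectral tests for stochastic block models with growing degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing an Erdős–Rényi graph against a symmetric two block stochastic block model in the contiguous regime, with average degree $d$ growing polynomially in the graph size $n$. We ask which matrix of the graph one should diagonalize. For every smooth degree normalization of the adjacency matrix $A$, we determine exactly when the largest eigenvalue and the linear spectral statistics, combined in an arbitrary way, attain the power of the likelihood ratio test. The test functions are polynomials of growing degree, and the statistics are read with a vanishing error. Only three thresholds occur. The normalized Laplacian attains the optimal power if and only if $d\gg n^{1/4}$, and no degree normalization does better. The threshold is $n^{1/3}$ for $A$, for regularized Laplacians, and for $D^{-a}AD^{-a}$ with $a\notin\{1/2,1/3\}$, where $D$ is the degree matrix. It is $n^{1/2}$ for $a=1/3$ and for the centered adjacency matrix, which corrects a claim of Banerjee and Ma. For the three standard matrices we also find the exact power below the threshold.

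## 1 Introduction

The stochastic block model (SBM) is the basic model of a network with communities, and spectral methods are a common way to look for them. Any such method begins with the choice of a matrix. The usual candidates are the adjacency matrix $A$, its centered version, and $D^{-1/2}AD^{-1/2}$, where $D$ is the diagonal matrix of degrees. The last differs from the normalized Laplacian only by a sign and a shift, and we call it by that name.

Let $\mathcal G_1(n,p)$ be the Erdős–Rényi graph. In $\mathcal G_2(n,p_+,p_-)$, the nodes receive independent uniform signs, and two nodes are joined with probability $p_+$ if their signs agree and $p_-$ otherwise. We study the hypotheses
$$H_0:A\sim\mathcal G_1(n,p)\quad\text{vs.}\quad H_1:A\sim\mathcal G_2\big(n,\;p+t\sqrt{p/n},\;p-t\sqrt{p/n}\big),\tag{1.1}$$
where $t\in(0,1)$ is fixed. Throughout, the expected degree $d=(n-1)p$ satisfies $n^\delta\le d\le n^{1-\delta}$ for some fixed $\delta>0$.

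The two models are contiguous. This was proved by Mossel, Neeman and Sly [13] for bounded degrees and by Banerjee [2] for growing degrees. In the latter case the log-likelihood ratio is asymptotically a linear combination of signed cycles, and the best level $\alpha$ test has limiting power
$$\Phi(-z_\alpha+\sigma(t)),\qquad \sigma(t)^2=\sum_{k\ge3}\frac{t^{2k}}{2k}.\tag{1.2}$$
Here $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Banerjee and Ma [3] connected signed cycles to linear spectral statistics (LSSs) of Chebyshev polynomials of the centered adjacency matrix, and built tests on this connection.

Under (1.1) all degrees equal $(1+o(1))d$, and all of the above matrices obey the semicircle law after rescaling. One might therefore expect the choice among them to be immaterial. We address two questions:

- Does the choice of matrix affect the power that can be extracted from its eigenvalues?
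- If so, which degree normalization is best, and how sparse can the graph be before it too falls short of (1.2)?

### 1.1 Main contributions

1. We classify the matrices $\psi(D/d)A\psi(D/d)$, for all smooth $\psi$, by the degree at which their spectral statistics stop attaining (1.2). The threshold is $n^{1/4}$, $n^{1/3}$ or $n^{1/2}$, according to the first two derivatives of $\psi$. The best value occurs exactly when $\psi$ agrees with $x^{-1/2}$ to first order at $x=1$.

2. For the centered adjacency matrix, the adjacency matrix and the normalized Laplacian, we compute the best power below the threshold. Short even cycles drop out of (1.2) as follows.

| Average degree | Lengths lost by centered $A$ | by $A$ | by $D^{-1/2}AD^{-1/2}$ |
|---|---|---|---|
| $n^{1/2}\ll d$ | none | none | none |
| $n^{1/3}\ll d\ll n^{1/2}$ | 4 | none | none |
| $n^{1/4}\ll d\ll n^{1/3}$ | 4, 6 | 4, 6 | none |
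| $n^{1/(r+1)}\ll d\ll n^{1/r}$, $r\ge4$ | $4,6,\dots,2r$ | $4,6,\dots,2r$ | $4,\dots,2r-4$ |

3. The upper bounds on power apply to nonlinear tests as well. They rest on an expansion of spectral statistics into signed cycles and signed trees. We combine it with a normal approximation that is accurate at unit scale, although some of the statistics have variance of order $n/d$.

Our test functions are polynomials of degree $o(\log n/\log\log n)$, which include those of [3]. We make no claim about arbitrary functions of the whole spectrum.

### 1.2 Related works

The closest work is [3], where optimality of an LSS of the centered adjacency matrix is stated under the condition $n^2p^3\to\infty$. Remark 4.1 shows that $np^2\to\infty$ is necessary for that matrix. The condition of [3] turns out to be the sharp one for the uncentered matrix, provided its largest eigenvalue is used. For bounded degrees, optimal tests computed from the full graph are studied in [14]. The loss incurred by LSSs in dense spiked models with non-Gaussian noise is quantified in [21].

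Shcherbina and Tirozzi [17] proved a CLT for LSSs of sparse Erdős–Rényi graphs at scale $\sqrt{n/d}$. It requires a nonzero second Chebyshev coefficient, and they raised the question of the degenerate case. Han, Lee and Yang [6] proved the corresponding CLT for SBMs with $d\gg n^{1/3}$, and proposed a test in the dense regime. Zhu and Zhu [20] found transitions at $d=n^{1/m}$ in the leading fluctuations of $\operatorname{Tr}A^k$. The signal in (1.1) is of order one, so it is not visible at the scale $\sqrt{n/d}$.

A hierarchy of smaller random corrections appears in the study of extreme eigenvalues by He and Knowles [7], Lee [11] and Huang and Yau [8]. The variables $\kappa_j$ in our proof play a role similar to their corrections.

Normalizations have been compared through the quality of their eigenvectors for clustering; see Sarkar and Bickel [16], Tang and Priebe [18], Tiomoko Ali and Couillet [12], and Qin and Rohe [15]. We know of no earlier comparison in the contiguous regime.

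Our proofs use Janson's orthogonal decomposition of graph statistics [9], Aomoto's equations for the Green function of a tree [1], and the expansion of the largest eigenvalue that goes back to Füredi and Komlós [4]. They also use Stein's method in its semigroup [5] and discrete [10] forms.

### 1.3 Organization

Section 2 fixes notation and defines spectral tests. Section 3 gives the expansion and a formula for the best power. Section 4 compares the normalizations. Section 5 outlines the proofs, and Section 6 concludes. Complete proofs are in the appendix.

## 2 Definitions and notation

We write $\mathbb P_i,\mathrm E_i,\operatorname{Var}_i$ for probability, expectation and variance under $H_i$. Let $\mathbf 1$ be the all-ones vector and $J=\mathbf 1\mathbf 1'$. Put
$$W=\frac{A-p(J-I)}{\sqrt{np(1-p)}},\qquad \theta=\frac{\sqrt{np(1-p)}}{d}\sim d^{-1/2},\qquad \xi=W\mathbf 1 .$$
The degree $d_i$ of node $i$ satisfies $d_i/d=1+\theta\xi_i$.

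Let $H$ be a simple graph with $v(H)$ vertices, none isolated, and $e(H)$ edges. Its *signed count* is
$$S_H=\sum_{\phi:V(H)\hookrightarrow[n]}\ \prod_{\{x,y\}\in E(H)}W_{\phi(x)\phi(y)} .$$
Under $\mathbb P_0$, signed counts of nonisomorphic graphs are centered and orthogonal. With $(n)_v=n(n-1)\cdots(n-v+1)$,
$$\operatorname{Var}_0S_H=|\operatorname{Aut}H|\,(n)_{v(H)}\,n^{-e(H)}.\tag{2.1}$$
The signed cycle $C_{n,k}$ is $S_H$ for the cycle of length $k\ge3$, and we set $C_{n,1}=C_{n,2}=0$. We write $\pi_e$ for the path with $e$ edges and $\star$ for the star with three edges. The Chebyshev polynomials are normalized by $P_k(z+z^{-1})=z^k+z^{-k}$.

**Definition 2.1.** A *degree normalization* is a fixed function $\psi$, smooth near $1$, with $\psi(1)=1$. Define $b$ and $c$ by
$$\psi(1+x)^2=1-bx+cx^2+O(x^3).$$
The associated matrix is $M_\psi=\Psi A\Psi/d$, where $\Psi=\operatorname{diag}(\psi(d_i/d))$.

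Fix sequences $K=K_n\to\infty$ and $\varepsilon_n\to0$ with $K\log K=o(\log n)$ and $\varepsilon_n=n^{-o(1)}$.

**Definition 2.2.** Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M_\psi$. Its *spectral data* are $X=(X_1,\dots,X_K)$, where
$$X_1=n\lambda_1,\qquad X_k=\sum_{i\ge2}P_k(\lambda_i/\theta)\quad(2\le k\le K).$$
The centered matrix $W$ has no outlying eigenvalue, and its spectral data are $X_k=\operatorname{Tr}P_k(W)$ for $2\le k\le K$.

**Definition 2.3.** A *spectral test* is any test based on $X+\varepsilon_nZ$, where $Z$ is an independent standard normal vector. Let $\operatorname{Pow}_n(t)$ be the largest power of a spectral test at a fixed level $\alpha\in(0,1)$. The matrix is *efficient* if $\operatorname{Pow}_n(t)$ converges to (1.2) for every $t\in(0,1)$.

The perturbation represents finite precision. Without it, a real number can encode several counts. For instance, if $p$ is transcendental, the exact values of $\operatorname{Tr}W^2$ and $\operatorname{Tr}W^4$ determine $\sum_id_i^2$. The perturbation does not affect the limit law of any linear combination of the $X_k$ whose coefficient vector is bounded.

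The letters $C$ and $\gamma$ denote positive constants that may change from line to line. We write $U\simeq U'$ if, with probability tending to one, $U-U'$ is within $n^{-\gamma}$ of a deterministic quantity. When the variables carry an index $k\le K$, this is required simultaneously for all $k$.

## 3 Spectral statistics and signed subgraphs

The results of this section are stated for $M_\psi$. They hold for $W$ on taking $\psi\equiv1$ and deleting the first coordinate.

### 3.1 Expansion into signed cycles and signed trees

Put $e_0=\lceil 8/\delta\rceil$. Sums over $F$ below run over the trees with $1\le e(F)\le e_0$.

**Theorem 3.1.** There are a deterministic lower triangular matrix $\Lambda=I+O(n^{-\gamma})$ and deterministic coefficients $T_k[F]$ such that, under both hypotheses,
$$X\simeq\Lambda Y,\qquad Y_k=C_{n,k}+T_k,\qquad T_k=\sum_F\theta^{e(F)}\,T_k[F]\,S_F .$$
Here $T_k=0$ for odd $k\ge3$, and the following hold.

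(i) $|T_1[F]|\le C$ and $|T_{2j}[F]|\le C^j\theta^{(j-e(F))_+}$.

(ii) Suppose $b=1$ and $d\le n^{2/3}$. Then $|T_{2j}[F]|\le C^j\theta^{(j+2-e(F))_+}$ for $j\ge2$, with the single exception $T_4[\pi_1]=O(\theta^2)$.

(iii) For fixed $j\ge2$, the following identities hold up to $O(n^{-\gamma})$ in each coefficient of order at most $e_0$:
$$\begin{aligned}
\textstyle\sum_eT_1[\pi_e]z^e&=(1-b)z+(1-2b+c)z^2+(1-b)^2(z^3+z^4+\cdots),\\
\textstyle\sum_eT_2[\pi_e]z^e&=(1-2b)z+2(c-b)z^2+b^2z^3,\\
\textstyle\sum_eT_{2j}[\pi_e]z^e&=j\,z^j(1-b-bz)^2 .
\end{aligned}$$
If $\psi\equiv1$, then to the same accuracy $T_1[\star]=T_2[\star]=T_4[\star]=0$ and $T_6[\star]=2$.

The cycles carry the signal, and they are the same for every normalization. The trees are noise. By (2.1), a tree with $e$ edges and a coefficient of order one contributes variance of order $n/d^e$.

### 3.2 The best power of a spectral test

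Define the *loss*
$$\Delta_n(t)=\min_{a\in\mathbb R^K}\bigg\{\sum_{k=3}^K2k\Big(a_k-\frac{t^k}{2k}\Big)^2+\operatorname{Var}_0\Big(\sum_{k=1}^Ka_kT_k\Big)+\varepsilon_n^2|a|^2\bigg\}.\tag{3.1}$$
Taking $a=0$ shows that $\Delta_n(t)\le\sigma(t)^2$.

**Theorem 3.2.** The laws of $X+\varepsilon_nZ$ under $\mathbb P_0$ and $\mathbb P_1$ are within $o(1)$, in total variation, of two normal laws with a common covariance. Moreover,
$$\operatorname{Pow}_n(t)=\Phi\Big(-z_\alpha+\sqrt{\sigma(t)^2-\Delta_n(t)}\Big)+o(1).$$

## 4 Comparison of normalizations

### 4.1 Sharp thresholds

**Theorem 4.1.** The matrix $M_\psi$ is efficient if and only if $d^{\,r(\psi)}/n\to\infty$, where
$$r(\psi)=\begin{cases}4,& b=1,\\ 3,& b\ne1\text{ and }c\ne1-2b+2b^2,\\ 2,& b\ne1\text{ and }c=1-2b+2b^2.\end{cases}$$
The matrix $W$ is efficient if and only if $d^2/n\to\infty$. In each efficient case, there are bounded deterministic $a_1,a_2$ such that rejecting for large values of
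$$a_1X_1+a_2X_2+\sum_{k=3}^K\frac{t^k}{2k}X_k\tag{4.1}$$
attains (1.2). For $W$ the term $a_1X_1$ is omitted.

For $D^{-a}AD^{-a}$ we have $b=2a$ and $c=b(b+1)/2$, so that
$$1-2b+2b^2-c=(1-2a)(1-3a).$$
The threshold is therefore $n^{1/4}$ at $a=1/2$, it is $n^{1/2}$ at $a=1/3$, and it is $n^{1/3}$ for every other $a$, including $a=0$.

For the regularized Laplacian $(D+\tau dI)^{-1/2}A(D+\tau dI)^{-1/2}$ we have $b=1/(1+\tau)$ and $c=b^2$. Any fixed $\tau>0$ thus moves the threshold from $n^{1/4}$ back to $n^{1/3}$.

### 4.2 Power below the thresholds

**Theorem 4.2.** Suppose $n^{1/(r+1)}\ll d\ll n^{1/r}$ for an integer $r\ge2$. Then
$$\Delta_n(t)\to\sum_{j=2}^{j_*}\frac{t^{4j}}{4j},$$
where an empty sum is zero and $j_*$ is as follows.

(i) For $W$, $j_*=r$.

(ii) For $A$, $j_*=r$ if $r\ge3$, and $j_*=1$ if $r=2$.

(iii) For the normalized Laplacian, and for every $\psi$ with $b=1$, $j_*=r-2$.

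**Remark 4.1.** With $\beta=(1-2p)/\sqrt{np(1-p)}$ we have $W_{ij}^2=1/n+\beta W_{ij}$ for $i\ne j$. This gives the exact identity
$$\operatorname{Tr}P_4(W)-\mathrm E_0\operatorname{Tr}P_4(W)=C_{n,4}+2\beta^2S_{\pi_2}+(\beta^3-6\beta/n)S_{\pi_1}.$$
The middle term has variance $(8+o(1))/(np^2)$. It is missing from the variance in [3, Theorem 3.3].

Estimating $p$ does not remove the difficulty. Let $\widehat W$ be $W$ with $p$ replaced by the observed edge density. Then $\operatorname{Tr}\widehat W^2=n-1$, and a scalar multiple of $\widehat W$ differs from $W$ by $O_p(n^{-1/2})$ in trace norm. Hence
$$\operatorname{Tr}\widehat W^k=\Big(\frac{n-1}{\operatorname{Tr}W^2}\Big)^{k/2}\operatorname{Tr}W^k+O_p(C^kn^{-1/2}).$$
Taking $\varepsilon_n=K^{-K}$, the statistic of [3, Theorem 3.5(i)] can be recovered up to $o_p(1)$ from the perturbed spectral data of $W$. By Theorem 4.1, its stated limits require $np^2\to\infty$. The results of [3] on odd powers are not affected.

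**Remark 4.2.** The unnormalized Laplacian $D-A$ fares worse. After centering and scaling it becomes $\operatorname{diag}(\xi)-W$. Let $f$ be a fixed polynomial of degree $k\ge1$. By Lemma A.1(ii), the centered statistic $n^{-1/2}\operatorname{Tr}f(\operatorname{diag}(\xi)-W)$ is a bounded combination of standardized signed trees, plus $o_p(1)$. It is nondegenerate, because the star with $k$ edges arises only from $\sum_i\xi_i^k$. By Lemma A.3 it has the same normal approximation under both hypotheses. Thresholding it therefore has trivial power throughout our range of $d$.

## 5 Outline of proofs

### 5.1 Outline of proof for Theorem 3.1

The mechanism is visible in the fourth moment. Let $r_i$ be the sum of the squared entries in row $i$ of $\Psi W\Psi$. Then $\operatorname{Tr}(\Psi W\Psi)^4$ contains $2\sum_ir_i^2$. The second moment reveals the average $\bar r$, but not $\sum_i(r_i-\bar r)^2$.

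Without normalization, $r_i\approx d_i/d$, and this sum fluctuates on the scale $\sqrt n/d$. It hides the four-cycle once $d\ll n^{1/2}$. For the normalized Laplacian, $r_i$ is essentially the average of $d/d_j$ over the neighbors $j$ of $i$. Its standard deviation is of order $1/d$, so the noise drops to $\sqrt n/d^2$.

To treat all moments, we separate the closed walks that contract to a point from the others. The others give the signed cycles. The contractible walks satisfy an algebraic system, from which we read off the order of each free cumulant.

### 5.2 Outline of proof for Theorem 3.2

A joint CLT for standardized counts is not enough, since a test could examine a coordinate of large variance at unit resolution. We show that signed trees are close enough to normal that even functions with Lipschitz constant $\sqrt n$ in the tree coordinates cannot detect the difference. The problem then reduces to a Gaussian shift.

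### 5.3 Outline of proof for Theorems 4.1 and 4.2

The statistics $X_1$ and $X_2$ carry no signal, but they measure the noise. For most normalizations they determine the two signed trees with at most two edges, which explains the exponent $1/3$. The lower bounds on the loss follow by inspecting the coefficients of paths in (3.1).

## 6 Conclusion

Matrices with the same limiting spectrum can differ polynomially in the degree they need for optimal testing. Among degree normalizations, the normalized Laplacian has the best threshold, $d\gg n^{1/4}$. The loss below this threshold comes from reducing the graph to its spectral data. It is not a computational barrier, since signed cycles of any fixed length can be computed in polynomial time.

We leave open whether the same bounds hold for all tests based on the eigenvalues at finite precision. Another question is how much is gained by combining the spectra of several normalizations.

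# Appendix

Unless stated otherwise, we work under $\mathbb P_0$. Any quantity of size $K^{O(K)}$ is $n^{o(1)}$. This covers the number of connected multigraphs with $O(K)$ edges, their automorphisms, and the ways of overlapping a bounded number of them.

## A Preliminary results

**Proposition A.1** (Banerjee [2, Proposition 4.1 and Section 5]). For fixed $m$, the vector $(C_{n,k})_{3\le k\le m}$ converges in law to independent normal variables with variances $2k$. The means are $0$ under $\mathbb P_0$ and $t^k$ under $\mathbb P_1$. The likelihood ratio $L_n=d\mathbb P_1/d\mathbb P_0$ satisfies $\mathrm E_0L_n^2\to e^{\sigma(t)^2}$.

In particular, a relation $U\simeq U'$ under $\mathbb P_0$ also holds under $\mathbb P_1$.

### A.1 Sums over connected graphs

Let $F$ be a loopless multigraph whose edges $f$ have multiplicities $m_f$. Let $\hom(F)$ be the sum of $\prod_fW_{\phi(f)}^{m_f}$ over all maps $\phi:V(F)\to[n]$, and let $\operatorname{inj}(F)$ be the sum over injective maps. Then $\hom(F)$ is the sum of $\operatorname{inj}$ over the loopless quotients of $F$.

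A closed walk on the complete graph is *contractible* if its lift to the universal covering tree is closed. The graph traced by a noncontractible walk contains a cycle.

**Lemma A.1.** Let $F$ be connected with $O(K)$ edges, counted with multiplicity.

(i) We have $|\mathrm E_0\operatorname{inj}(F)|\le n$ and $\operatorname{Var}_0\operatorname{inj}(F)\le n^{1+o(1)}$. If the underlying simple graph contains a cycle, the variance is at most $n^{o(1)}$.

(ii) For fixed $F$, the variable $\hom(F)-\mathrm E_0\hom(F)$ is a bounded combination of signed trees with at most $v(F)$ vertices, plus a remainder bounded in $L^2$. If $F$ is a simple tree, the only signed tree with $v(F)$ vertices that occurs is $S_F$, with coefficient one.

(iii) For $k\le K$, the contribution of noncontractible walks to $\operatorname{Tr}W^k$ is $\simeq\sum_r\binom{k}{(k-r)/2}C_{n,r}$. The sum is over $3\le r\le k$ with $k-r$ even.

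*Proof.* Each off-diagonal entry takes two values, so
$$W_f^m=\beta_{m-1}/n+\beta_mW_f,\qquad \beta_m=\frac{(1-p)^m-(-p)^m}{(np(1-p))^{(m-1)/2}}.\tag{A.1}$$
Here $\beta_0=0$, $\beta_1=1$, $\beta_2=\theta(1+O(p))$ and $|\beta_m|\le(2\theta)^{m-1}$. Substituting (A.1) gives
$$\operatorname{inj}(F)=\sum_H\ \prod_{f\in H}\beta_{m_f}\prod_{f\notin H}\frac{\beta_{m_f-1}}{n}\ (n-v(H))_{v(F)-v(H)}\ S_H .$$
The sum is over sets $H$ of edges that contain every edge of multiplicity one. The empty set gives the mean, which is at most $n$ in absolute value because $F$ is connected.

Let $g$ be the cycle rank of the simple graph of $F$, and let $H\ne\emptyset$ have $q$ components. Then $v(H)-e(H)\ge q-g$. By (2.1), the term indexed by $H$ has $L^2$ norm at most
$$|\operatorname{Aut}H|^{1/2}(2\theta)^{\omega}\,n^{1-(g+q)/2},\qquad \omega=\sum_{f\in H}(m_f-1)+\sum_{f\notin H}(m_f-2).$$
This proves (i). For fixed $F$, only the terms with $g=0$ and $q=1$ can be unbounded, and these are bounded multiples of signed trees. Summing over quotients proves (ii).

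In (iii) we have $g\ge1$, so all nonconstant terms are negligible except those with $g=q=1$ and $\omega=0$. In such a term, $H$ is the set of edges traversed once, and all other edges are traversed twice. By parity, $H$ is the unique cycle, of length $r$ say. Up to relabeling, there are $\binom{k}{(k-r)/2}$ such walks [3, Appendix A.3]. Each contributes $(1+O(K^2/n))C_{n,r}$. ∎

### A.2 Tree expressions

Products and powers of vectors are taken entrywise, and scalars are identified with constant vectors. Put $\langle x\rangle=\mathbf 1'x/n$ and $x^\circ=x-\langle x\rangle$.

A *monomial* is a vector of the form
$$i\mapsto\hom_i(F_0)\prod_{l=1}^q\frac{\hom(F_l)}{n}.$$
Here $F_0$ is a rooted tree, possibly a single vertex, whose root is sent to $i$. The trees $F_1,\dots,F_q$ each have at least one edge. The *degree* of the monomial is its total number of edges.

An *expression* is a formal linear combination of monomials with deterministic coefficients. It is *scalar* if every $F_0$ is a single vertex. Expressions are closed under products, under $x\mapsto Wx$ and under $x\mapsto\langle x\rangle$. Define
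$$N_r(x)=\sum_{\text{monomials}}|\text{coefficient}|\;\theta^{-\max(r,\,\text{degree})}.$$
This norm increases with $r$ and satisfies
$$\begin{gathered}N_{r+r'}(xy)\le N_r(x)N_{r'}(y),\qquad N_r(\langle x\rangle)\le N_r(x),\\ N_{r+1}(\theta Wx)\le N_r(x),\qquad N_{r+1}(\theta x)\le N_r(x).\end{gathered}\tag{A.2}$$

**Lemma A.2.** Let $x$ be a scalar expression of degree $O(K)$ with $N_0(x)\le n^{o(1)}$. Then
$$nx\simeq\sum_{e(F)\le e_0}\theta^{e(F)}x[F]\,S_F,$$
where $x[F]$ is deterministic and linear in $x$. For every $r$,
$$|x[F]|\le CN_r(x)\,\theta^{(r-e(F))_+}.$$
Moreover, $x[F]$ differs by $O(\theta N_0(x))$ from the coefficient of $\theta^{e(F)}\hom(F)/n$ in $x$.

*Proof.* By Lemma A.1(i) and a union bound, with probability tending to one, $|\hom(F)|/n\le v(F)^{v(F)}+1$ for all trees with $O(K)$ edges. Every monomial of $x$ is then at most $n^{o(1)}$ in absolute value. Those of degree above $e_0$ may be discarded.

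Finitely many monomials remain. Expand each around the means of its factors, which fluctuate by $O_p(n^{-1/2})$. By Lemma A.1(ii), $n$ times a monomial of degree $e$ is a constant, plus a bounded combination of signed trees with at most $e$ edges, plus $O_p(1)$. A tree $F$ with exactly $e$ edges occurs only for the monomial $\hom(F)/n$, and then with coefficient one. Every nonconstant monomial has coefficient at most $n^{o(1)}\theta$, so the $O_p(1)$ errors are negligible. ∎

### A.3 Normal approximation at unit scale

Let $V$ be the vector of standardized counts $V_H=S_H/(\operatorname{Var}_0S_H)^{1/2}$. Here $H$ runs over the cycles of length at most $K$ and the trees up to any fixed size. Let $V^*$ be a standard normal vector of the same dimension. Let $\mu$ have entry $t^k/\sqrt{2k}$ at the cycle of length $k$, and entry $0$ at every tree.

**Lemma A.3.** Let $|\varphi_n|\le1$. Suppose $\varphi_n$ has Lipschitz constant $n^{o(1)}$ in the cycle coordinates and $n^{1/2+o(1)}$ in the tree coordinates. Then
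$$\mathrm E_0\varphi_n(V)-\mathrm E\varphi_n(V^*)\to0,\qquad \mathrm E_1\varphi_n(V)-\mathrm E\varphi_n(V^*+\mu)\to0 .$$

*Proof.* **Step 1: the Stein equation.** Convolve $\varphi_n$ with a normal kernel of width $\eta$ in the cycle coordinates and $\eta/\sqrt n$ in the tree coordinates. For a suitable $\eta=n^{-o(1)}$, this changes $\varphi_n$ uniformly by $o(1)$. We may therefore assume that each partial derivative of order at most three, with $q$ of its directions being trees, is at most $n^{q/2+o(1)}$. The function
$$\Theta(x)=\int_0^\infty\Big[\mathrm E\varphi_n\big(e^{-s}x+\sqrt{1-e^{-2s}}\,V^*\big)-\mathrm E\varphi_n(V^*)\Big]ds$$
solves $x\cdot\nabla\Theta-\sum_H\partial_{HH}\Theta=\varphi_n-\mathrm E\varphi_n(V^*)$.

Tree derivatives can be placed either on $\varphi_n$ or on the normal density. So a derivative of $\Theta$ of order one, two or three, with $q$ tree directions, is at most
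$$n^{o(1)}\int_0^\infty e^{-s}\min\{n,(1-e^{-2s})^{-1}\}^{q/2}\,ds\le n^{q/6+o(1)}.\tag{A.3}$$
The last bound is a direct computation for $q=3$, and follows from Hölder's inequality for $q<3$.

**Step 2: integration by parts.** Put $\bar p=p(1-p)$ and $\chi_f=\sqrt nW_f$. Each $V_H$ is multilinear and homogeneous in the $\chi_f$. Hence $e(H)V_H=\sum_f\chi_fD_fV_H$, where $D_f=\partial/\partial\chi_f$.

Let superscripts $\pm$ denote evaluation with the edge $f$ present or absent. Averaging over this edge alone gives $\mathrm E[\chi_fU]=\sqrt{\bar p}\,(U^+-U^-)$ for any $U$. Also, $V^+-V^-=D_fV/\sqrt{\bar p}$. Apply this to $U=\partial_H\Theta(V)$ and use Taylor's formula around $V$. With Hölder's inequality, we get
$$\begin{aligned}|\mathrm E_0\varphi_n(V)-\mathrm E\varphi_n(V^*)|\le{}&\sum_{H,H'}\|\partial_{HH'}\Theta\|_\infty\,\mathrm E_0|Q_{HH'}-\delta_{HH'}|\\&+C\sum_{H,H',H''}\|\partial_{HH'H''}\Theta\|_\infty\,(r_Hr_{H'}r_{H''})^{1/3},\end{aligned}\tag{A.4}$$
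where
$$Q_{HH'}=\frac1{e(H)}\sum_fD_fV_H\,D_fV_{H'},\qquad r_H=\bar p^{-1/2}\sum_f\mathrm E_0|D_fV_H|^3 .$$
Orthogonality gives $\mathrm E_0Q_{HH'}=\delta_{HH'}$.

**Step 3: moment bounds.** Expand $\operatorname{Var}_0Q_{HH'}$ over two copies of $H$ and two of $H'$. A term vanishes unless the union $\Gamma$ of the four copies is connected and each of its edges is covered at least twice. We have $\mathrm E_0|\chi_f|^m\le\bar p^{\,1-m/2}$ for $m\ge2$. Writing $x(H)=v(H)-e(H)$, each overlap pattern therefore contributes at most
$$n^{x(\Gamma)-x(H)-x(H')+o(1)}\;d^{\,e(\Gamma)-e(H)-e(H')}.\tag{A.5}$$
The exponent of $d$ is nonpositive. Also $x(\Gamma)\le1$, and $x(\Gamma)\le0$ if $H$ or $H'$ is a cycle. If both are cycles and $x(\Gamma)=0$, all four copies coincide. Thus $\operatorname{Var}_0Q_{HH'}$ is at most $n^{o(1)}/d$ for two cycles, and at most $n^{-1+o(1)}$ otherwise.

By Cauchy–Schwarz, $r_H^2\le e(H)\,\bar p^{-1}\sum_f\mathrm E_0(D_fV_H)^4$. Each overlap pattern in this sum obeys (A.5) with $H'=H$. One edge is now covered four times, so the exponent of $d$ is at most $-1$. Hence $r_H\le n^{o(1)}d^{-1/2}$ for cycles and $r_H\le n^{o(1)}(nd)^{-1/2}$ for trees.

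Together with (A.3), these estimates bound (A.4) by $n^{o(1)}(d^{-1/2}+n^{-1/6})$. This proves the first claim.

**Step 4: the alternative.** Let $L$ be the likelihood ratio between the two limiting normal sequences in Proposition A.1, so that $\mathrm EL^2=e^{\sigma(t)^2}$. Let $h$ be a bounded Lipschitz function of finitely many cycle coordinates. Proposition A.1 gives
$$\mathrm E_0(L_n-h(V))^2=\mathrm E_0L_n^2-2\mathrm E_1h(V)+\mathrm E_0h(V)^2\to\mathrm E(L-h)^2 .$$
The limit can be made arbitrarily small. Applying the first claim to $h\varphi_n$ proves the second. ∎

## B Proofs of main results

### B.1 Proof of Theorem 3.1

With probability tending to one, $\max_i|\xi_i|\le\log n$ by Bernstein's inequality, and $\|W\|\le2+o(1)$ by Vu's bound [19], which holds whenever $d\gg\log^4n$.

Replace $\psi^2$ by its Taylor polynomial of degree $e_0$. This changes $M_\psi$ by $O(n^{-3})$ in norm, which has a negligible effect on $X$. The vector
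$$w=(\psi(d_i/d)^2)_i=1-b\theta\xi+c\theta^2\xi^2+\cdots$$
is now an expression with $N_1(w-1)\le C$. Put
$$M_0=\Psi W\Psi,\qquad \eta=\frac1{(n-1)\theta},\qquad E=M_0-\eta\Psi^2 .$$
Then $M_\psi/\theta=E+\eta\Psi J\Psi$, and $\|E\|\le3$ with probability tending to one. By interlacing, all eigenvalues of $M_\psi/\theta$ except the largest lie in $[-3,3]$.

**Step 1: reduction to $M_0$.** Let $R(z)=\mathbf 1'\Psi(z-E)^{-1}\Psi\mathbf 1/(n-1)$. The determinant formula for a rank-one update gives
$$\sum_{i\ge2}(\lambda_i/\theta)^k-\operatorname{Tr}E^k=\frac1{2\pi\mathrm i}\oint_{|z|=4}z^k\frac{R'(z)}{R(z)-\theta}\,dz .$$
Put $R_0(z)=\langle(z-W)^{-1}\mathbf 1\rangle$. Then $\operatorname{Re}(zR_0(z))\ge1/2$ for $|z|\ge4$. On the contour, $R-R_0$ and its derivative are $O(n^{-\gamma})$. So we may replace the fraction by $R_0'/R_0$.

Expanding at infinity, the integral becomes a polynomial in the variables $\langle W^l\mathbf 1\rangle$, $l\le k$, with gradient at most $C^k$. These variables have standard deviation at most $n^{-1/2+o(1)}$ by Lemma A.1(i). The integral is therefore $\simeq0$. Next,
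$$\operatorname{Tr}E^k=\operatorname{Tr}M_0^k-k\eta\operatorname{Tr}(M_0^{k-1}\Psi^2)+O(C^kn\eta^2).$$
Since $n\eta^2=O(p)$, Lemma A.1(i) shows that the last two terms are $\simeq0$. Thus $X_k\simeq\operatorname{Tr}P_k(M_0)$ for $k\ge2$.

**Step 2: noncontractible walks.** Expand $\operatorname{Tr}M_0^k=\operatorname{Tr}(\operatorname{diag}(w)W)^k$ over closed walks, and then expand the factors $w_i$. Each factor $\theta\xi_i$ attaches an extra edge to the walk.

For a noncontractible walk, every resulting multigraph contains a cycle. By Lemma A.1(i), the terms with at least one factor $\theta\xi_i$ have total standard deviation at most $n^{o(1)}\theta$. The other terms are covered by Lemma A.1(iii). Hence
$$\operatorname{Tr}M_0^k\simeq\sum_r\binom{k}{(k-r)/2}C_{n,r}+\tau_{k/2}.\tag{B.1}$$
Here $\tau_j$ is the total weight of the contractible walks of length $2j$, and $\tau_{k/2}=0$ for odd $k$.

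**Step 3: contractible walks.** Put $s_{ij}=(M_0)_{ij}^2$. Let $G_i(z)$ be the generating function of the contractible walks from $i$, with $z$ marking half the length. Let $G_{j\to i}$ be the same series for walks from $j$, on the covering tree with the edge from the root toward $i$ removed. Set $\rho_{ij}=zs_{ij}G_iG_{j\to i}$.

Decomposing a walk at its returns to the root gives
$$G_i=1+\sum_j\rho_{ij},\qquad \frac1{G_{j\to i}}=\frac1{G_j}+zs_{ij}G_{i\to j}.$$
The second equation says that $\rho_{ij}(1+\rho_{ji})=zs_{ij}G_iG_j$. The right side is symmetric, so $\rho_{ij}=\rho_{ji}$. We obtain Aomoto's equations
$$G_i=1+\sum_j\rho(zs_{ij}G_iG_j),\qquad \rho(x)=\frac{\sqrt{1+4x}-1}2=\sum_{l\ge1}\rho_lx^l,\tag{B.2}$$
where $\rho_1=1$ and $|\rho_l|\le4^l$.

Let $B_l=(s_{ij}^l)_{i,j}$ and $\kappa_1=\langle B_1\mathbf 1\rangle$. Put $\widetilde B_1=B_1-\kappa_1J/n$, and $\widetilde B_l=B_l$ for $l\ge2$. Write $G=\langle G\rangle(1+y)$, so that $\langle y\rangle=0$. Use $u=z\langle G\rangle^2$ as the formal variable, with $y=\sum_{j\ge1}y_ju^j$. Define
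$$U=\sum_{l\ge1}\rho_lu^l(1+y)^l\,\widetilde B_l\big((1+y)^l\big).$$
Then (B.2) reads $\langle G\rangle(1+y)=1+u\kappa_1(1+y)+U$. Its average and its centered part give
$$\langle G\rangle=1+\sum_{j\ge1}\kappa_ju^j,\qquad \sum_{j\ge2}\kappa_ju^j:=\langle U\rangle,\qquad y=U^\circ-\langle U\rangle y.\tag{B.3}$$
The first relation identifies the $\kappa_j$ as the even free cumulants associated with the moments $\tau_j/n$. The other two determine $y_j$ and $\kappa_j$ recursively, as expressions of degree $O(j)$.

**Step 4: the order of $\kappa_j$.** By (A.1),
$$B_lx=\beta_{2l-1}\big(w^l\langle w^lx\rangle-w^{2l}x/n\big)+\beta_{2l}\,w^l\,W(w^lx).\tag{B.4}$$
Using (A.2), we get $N_r(B_lx)\le C^l\theta^{2l-2}N_r(x)$ and $N_1(\kappa_1-1)\le C$. It follows that
$$N_{r+l}(\widetilde B_lx)\le C^lN_r(x)\qquad(l\ge1).$$
For $l\ge2$ this uses $2l-2\ge l$. For $l=1$ it uses the bounds on $N_1(w-1)$ and $N_1(\kappa_1-1)$.

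Let $\iota=1$ under the hypotheses of (ii), and $\iota=0$ otherwise. We claim that
$$N_{l+\iota}\big((\widetilde B_l\mathbf 1)^\circ\big)\le C^l.\tag{B.5}$$
Only $\iota=1$ needs an argument. Centering removes the constant monomial, which settles $l\ge2$ because $2l-1\ge l+1$. For $l=1$ and $b=1$, the degree-one part of $(\widetilde B_1\mathbf 1)^\circ$ is $(\beta_2-\theta+2\theta/n)\,\xi^\circ$. Its coefficient is $O(p\theta)$, which is $O(\theta^2)$ when $d\le n^{2/3}$. This proves (B.5).

In the recursion for $y$, the terms free of $y$ are controlled by (B.5). Every other term contains a factor $y$. So the series $\sum_jN_{j+\iota}(y_j)u^j$ is majorized by the solution $\bar y$ of
$$\bar y=2(1+\bar y)\sum_{l\ge1}(Cu)^l(1+\bar y)^{2l},$$
which is analytic at $u=0$. Therefore
$$N_{j+\iota}(y_j)\le C^j\quad(j\ge1),\qquad N_j(\kappa_j)\le C^j\quad(j\ge2).\tag{B.6}$$

Now let $\iota=1$. Since $\widetilde B_l$ is symmetric and $\langle y\rangle=0$, the part of $\langle U\rangle$ that is linear in $y$ equals $\sum_l2l\rho_lu^l\langle y\,(\widetilde B_l\mathbf 1)^\circ\rangle$. Thus every term of $\langle U\rangle$ involving $y$ has at least two factors that each gain one order. Consequently, for $j\ge2$,
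$$N_{j+2}\big(\kappa_j-\rho_j\langle B_j\mathbf 1\rangle\big)\le C^j,\qquad N_0(\langle B_j\mathbf 1\rangle)\le C^j\theta^{2j-2}.\tag{B.7}$$

Define $T_{2j}[F]=\kappa_j[F]$ by Lemma A.2, so that $n\kappa_j\simeq T_{2j}$. The bounds on $T_{2j}$ in (i) follow from (B.6) and the bound on $\kappa_1$. Part (ii) follows from (B.7), since $2j-2\ge j+2-e(F)$ unless $j=2$ and $e(F)=1$.

**Step 5: from cumulants to moments.** By (B.3), $\tau_k/n$ is a polynomial in $\kappa_1,\dots,\kappa_k$. Its first and second derivatives are at most $C^k$ when all $|\kappa_j|\le2$. At the point $(1,0,0,\dots)$, the series $\langle G\rangle$ is the Catalan generating function. There,
$$\frac{\partial(\tau_k/n)}{\partial\kappa_j}=[z^k]\,\frac{z^j\langle G\rangle^{2j}}{\sqrt{1-4z}}=\binom{2k}{k-j}.$$
By Step 4, the vector $(\kappa_j)$ lies within $n^{-1/2+o(1)}\theta$ of a deterministic point, with probability tending to one. That point is $(1,0,0,\dots)+O(n^{-\gamma})$. Taylor's formula at this point gives
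$$\tau_k\simeq\sum_{j\le k}\Big[\binom{2k}{k-j}+O(n^{-\gamma})\Big]T_{2j},$$
with deterministic coefficients. The quadratic remainder is at most $n^{o(1)}\theta^2$.

Finally, $x^k-\sum_{r\ge1}\binom{k}{(k-r)/2}P_r(x)$ is constant, and $\operatorname{Tr}M_0=0$. Together with (B.1) and Step 1, this proves $X\simeq\Lambda Y$ in the coordinates $k\ge2$.

**Step 6: the coefficients of $T_{2j}$.** By Lemma A.2, it suffices to find the coefficients of the monomials consisting of a single tree. To accuracy $O(n^{-\gamma})$, we may drop the terms with $l\ge2$, drop the term $w^2x/n$ in (B.4), and replace $\beta_2$ by $\theta$. Then
$$\kappa_1=\langle w\rangle^2+\theta\langle w\,Ww\rangle .$$
Let $z$ mark the length of a path. The first summand contributes $-2bz+2cz^2$, and the second contributes $z(1-bz)^2$. This gives the formula for $T_2$.

Let $j\ge2$ and $h=\widetilde B_1\mathbf 1$. Then $\kappa_j=[u^{j-1}]\big(2\langle hy\rangle+\langle y\,\widetilde B_1y\rangle\big)$. Neither $h$ nor $y$ has a constant monomial. So any of their monomials containing a factor $\hom(F)/n$ yields a product of at least two trees, as does the part of $\widetilde B_1$ that acts by averaging. After discarding these terms,
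$$\begin{gathered}h=w-1+\theta w\,Ww,\qquad y=u(1+y)\big(h+\theta w\,W(wy)\big),\\ \kappa_j=[u^{j-1}]\big(2\langle hy\rangle+\theta\langle wy\,W(wy)\rangle\big).\end{gathered}$$
A path in $\kappa_j$ can arise only from monomials of $h$ and $y$ that are paths rooted at an end. This part of $h$ is
$$h_*=(1-b)\theta W\mathbf 1-b\theta^2W^2\mathbf 1,$$
and this part of $y_i$ is $(\theta W)^{i-1}h_*$. The path part of $\kappa_j$ is therefore $\big(2+(j-2)\big)\langle h_*\,(\theta W)^{j-2}h_*\rangle$, as claimed in (iii).

If $\psi\equiv1$, then $h=y_1=\theta\xi$ and $y_2=\theta^2(\xi^2+W\xi)$. The star is absent from $\kappa_1$ and $\kappa_2$. It occurs in $\kappa_3$ as $2\theta^3\langle\xi^3\rangle$.

**Step 7: the largest eigenvalue.** The equation $R(\lambda_1/\theta)=\theta$ can be written as
$$\lambda_1=\sum_{k\ge0}\nu_k\lambda_1^{-k},\qquad \nu_k=\frac{\mathbf 1'\Psi(\theta E)^k\Psi\mathbf 1}{n-1}.$$
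With probability tending to one, $\lambda_1=1+o(1)$, $|\nu_0-1|\le C\theta\log n$, and $|\nu_k|\le(C\theta)^k$ for $k\ge1$. Truncate the series at $k=e_0$ and apply the implicit function theorem. Up to $O(n^{-2})$, $\lambda_1$ equals $\sum_{k\le e_0}\nu_k$ plus a fixed polynomial in $\nu_0-1,\nu_1,\dots,\nu_{e_0}$ with no constant or linear term. This is a scalar expression with bounded $N_0$. Lemma A.2 gives $X_1\simeq T_1$ and the bound in (i).

To accuracy $O(n^{-\gamma})$, the single-tree monomials are those of
$$\sum_{k\ge0}\theta^k\big\langle(\operatorname{diag}(w)W)^kw\big\rangle .$$
The term $k=0$ contributes $-bz+cz^2$ to the paths. For $k\ge1$, a path can have at most one extra edge at each end, so the contribution is $z^k(1-bz)^2$. Summing gives the formula for $T_1$. If $\psi\equiv1$, only paths occur. ∎

### B.2 Proof of Theorem 3.2

Let $\phi_n:\mathbb R^K\to[0,1]$ be measurable. The function $x\mapsto\mathrm E\phi_n(x+\varepsilon_nZ)$ has Lipschitz constant at most $1/\varepsilon_n=n^{o(1)}$. By Theorem 3.1, we may replace $X$ by $\Lambda Y$ plus a deterministic vector, at a cost of $o(1)$ under either hypothesis.

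The vector $Y$ is linear in $V$. Its coefficients are at most $n^{o(1)}$ on cycles and $n^{1/2+o(1)}$ on trees. Lemma A.3 lets us replace $V$ by $V^*$ under $\mathbb P_0$ and by $V^*+\mu$ under $\mathbb P_1$. Since $\phi_n$ was arbitrary, the approximation in total variation follows.

Let $Y^*$ be $Y$ computed from $V^*$, and put $\ell=\mu'V^*$. The mean shift of $\Lambda Y^*+\varepsilon_nZ$ equals its covariance with $\ell$. The squared Mahalanobis distance between the two normal laws is therefore
$$\operatorname{Var}\ell-\min_a\operatorname{Var}\big(\ell-a'(\Lambda Y^*+\varepsilon_nZ)\big).$$
The first term tends to $\sigma(t)^2$. In the second, take $\Lambda'a$ as the new variable. Since $\Lambda=I+O(n^{-\gamma})$ and $\operatorname{Var}_0C_{n,k}=2k(1+O(K^2/n))$, the minimum is $\Delta_n(t)+o(1)$. The Neyman–Pearson lemma completes the proof. ∎

### B.3 Proof of Theorem 4.1

By Theorem 3.2, efficiency means that $\Delta_n(t)\to0$ for all $t$. Write $a[F]=\sum_ka_kT_k[F]$. By (2.1),
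$$\operatorname{Var}_0\Big(\sum_ka_kT_k\Big)\asymp\sum_F\frac n{d^{e(F)}}\,a[F]^2.\tag{B.8}$$
The matrix that sends $(a_1,a_2)$ to its contribution to $(a[\pi_1],a[\pi_2])$ is
$$\begin{pmatrix}1-b&1-2b\\1-2b+c&2(c-b)\end{pmatrix}+O(n^{-\gamma}).\tag{B.9}$$
Its limit has determinant $c-(1-2b+2b^2)$.

**Sufficiency.** Take any $a_k=t^k/(2k)+O(n^{-\gamma})$ for $k\ge3$. We choose bounded $a_1,a_2$ so that (B.8) tends to zero.

- If $d^2/n\to\infty$, take $a_1=a_2=0$. By Theorem 3.1(i), (B.8) is $O(n/d^2)$. This applies to $W$ and to every $\psi$.
- If $r(\psi)=3$, use (B.9) to make $a[\pi_1]=a[\pi_2]=0$. Every other tree has at least three edges, so (B.8) is $O(n/d^3)$.
- If $b=1$, the first case lets us assume $d\le n^{2/3}$. Take $a_1=0$, and choose $a_2$ so that $a[\pi_1]=0$. Theorem 3.1(ii) gives $a_2=O(\theta^2)$, and then $a[F]=O(\theta^{(4-e(F))_+})$ for all $F$. So (B.8) is $O(n/d^4)$.

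Thus $\Delta_n(t)\to0$ in each case. Since $\Lambda$ is lower triangular and equals $I+O(n^{-\gamma})$, the same choices yield a statistic of the form (4.1) that equals a constant plus $\sum_kt^kC_{n,k}/(2k)+o_p(1)$. By Lemma A.3, it attains (1.2).

**Necessity.** A minimizer in (3.1) satisfies $\sum_{k\ge3}a_k^2=O(1)$ and $|a|\le n^{o(1)}$. The errors in Theorem 3.1(iii) therefore contribute $o(1)$ to $a[F]$. By Theorem 3.1(i), so do the terms $a_{2j}T_{2j}[F]$ with $j>e(F)$.

Let $r=r(\psi)$, or $r=2$ for $W$. Suppose the matrix is efficient, and $d^r=O(n)$ along a subsequence. By (3.1) and (B.8), along this subsequence the minimizers satisfy $a_k\to t^k/(2k)$ for $k\ge3$, and $a[F]\to0$ whenever $e(F)\le r$.

- If $b=1$, then $a[\pi_4]=2a_4+o(1)$, a contradiction.
- For $W$, we have $a[\pi_2]=2a_4+o(1)$, a contradiction.
- If $r(\psi)=2$, the second row of the limit in (B.9) is a multiple $\varrho$ of the first. Then $a[\pi_2]-\varrho\,a[\pi_1]=2(1-b)^2a_4+o(1)$, a contradiction.
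- If $r(\psi)=3$, take a fixed linear combination of the minimizers for two values of $t$, chosen so that $a_4\to0$ and $a_6\to1$. It still has $a[F]\to0$ for $e(F)\le3$. Invertibility of (B.9) forces $a_1,a_2\to0$. Then $a[\pi_3]\to3(1-b)^2\ne0$, a contradiction. ∎

### B.4 Proof of Theorem 4.2

The cases with $j_*\le1$ are contained in Theorem 4.1. Assume $j_*\ge2$.

For the upper bound on the loss, set $a_k=0$ for $k\in\{1,2,4,6,\dots,2j_*\}$, and $a_k=t^k/(2k)$ otherwise. Apply Theorem 3.1(i) for $W$ and $A$, and Theorem 3.1(ii) when $b=1$. In all three cases, (B.8) is $O(n/d^{r+1})=o(1)$. Hence
$$\Delta_n(t)\le\sum_{j=2}^{j_*}\frac{t^{4j}}{4j}+o(1).$$

For the lower bound, let $a$ be a minimizer. Since $\Delta_n(t)$ is bounded and $n/d^r\to\infty$, (B.8) gives $a[F]\to0$ for $e(F)\le r$. We now use Theorem 3.1(iii).

- For $W$, $a[\pi_j]=ja_{2j}+o(1)$.
- For $A$, $a[\pi_j]=a_1+ja_{2j}+o(1)$ and $a[\star]=2a_6+o(1)$. As $r\ge3$, the star gives $a_6\to0$, and then $\pi_3$ gives $a_1\to0$.
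- If $b=1$, $a[\pi_{j+2}]=ja_{2j}+o(1)$ for $j\ge2$.

In each case $a_{2j}\to0$ for $2\le j\le j_*$. The first sum in (3.1) is then at least $\sum_{j=2}^{j_*}t^{4j}/(4j)-o(1)$. ∎
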